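# Storage Capacity of Networks with Tied Weights: Exact Asymptotics for Layered Architectures, Sparse Patterns and Convex Learning Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many random patterns an energy-based network can store when each weight is shared by the two neurons it joins. The network may have any finite number of populations, with arbitrary relative sizes and coding levels, and any choice of connected pairs. The capacity is a sharp threshold, given by a finite-dimensional min-max problem. For the bidirectional associative memory the formula is explicit at every aspect ratio: two layers of $n$ neurons store about $1.20n$ unbiased pairs. A symmetric network with sparse patterns has, to leading order, the same capacity as an untied network with twice as many parameters. We also compute the limiting training objective for convex losses with separable, even, strongly convex regularization, including the elastic net.

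## 1 Introduction

A recurrent network with symmetric weights has an energy function. This property underlies Hopfield networks [1], bidirectional associative memories (BAMs) [2] and layered Boltzmann machines. A basic question about these models is how many random patterns can be made local minima of the energy by the best choice of weights.

Without symmetry, each neuron is a separate perceptron, and the answer is classical [3, 4]. Symmetry couples these perceptrons into one linear program with order $N^2$ variables and order $N^2$ constraints, all generated by only order $N^2$ random bits. Each bit is a label for one neuron and an input for many others. The constraint matrix is therefore far from the Gaussian designs to which the usual comparison theorems apply.

**Contributions:** We first reduce convex training of a tied network to a scalar optimization. The architecture enters only through a weighted least-squares problem, and the loss and regularizer enter through scalar Moreau envelopes. We then obtain the storage capacity for every finite architecture and all coding levels. Below the threshold, every bit of every pattern is stored with a positive margin. Finally, we evaluate the formula for BAMs of arbitrary shape and for fully connected networks with sparse patterns.

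## 2 Related Works

An untied network stores two unbiased patterns per neuron [3]. Gardner [4] computed its capacity at coding level $f$, which grows like $1/(2f\log(1/f))$ as $f\to0$. Symmetric weights were treated by the replica method in strongly diluted networks [5]. Theumann [6] studied fully connected symmetric networks with biased patterns and obtained an approximate solution. For unbiased patterns, [7] records the bounds $1$ and $2$, observes a transition between $1.5$ and $1.7$, and asks for its location.

For BAMs, Kosko [2] estimated the capacity by the size of the smaller layer. A replica calculation gives about $0.2n$ for the Hebbian rule [8]. We know of no previous determination of the optimal capacity of a tied BAM, of deeper tied networks, or of fully connected symmetric networks with biased patterns. The recent thresholds for linear associative memories [9, 10] concern a different retrieval problem, without symmetry.

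Our proofs build on three lines of work. The first is the theory of graph matrices [11], and especially the Fourier diagram calculus of Jones and Pesenti [12], in which branches at a root become independent Gaussians. We need a version with two roots, where cycles are no longer negligible. The second is Gaussian comparison. Our two key inequalities play the role of Gordon's theorem [13], the scalar objective resembles those of [14], and its step sizes resemble those of vector approximate message passing [15]. The third is the multistage repair of violated constraints introduced by Kim and Roche [16].

## 3 The Tied-Weight Model

The neurons form $k$ populations of sizes $N_1,\dots,N_k$. An *architecture* is an undirected graph on the populations, with loops allowed, in which every population has a neighbor. The weight matrix $J$ is symmetric. An entry $J_{ij}$ may be nonzero only if $i\ne j$ and the populations of $i$ and $j$ are adjacent. A single loop gives a Hopfield network, a single edge gives a BAM, and a path gives a layered network.

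Each of $P$ patterns specifies the state of every neuron. The bits $\xi_{i\mu}\in\{0,1\}$ are independent, with mean $f_s$ in population $s$. Put
$$
\mathbf X_{i\mu}=\frac{\xi_{i\mu}-f_s}{\sqrt{f_s(1-f_s)}},\qquad \mathbf Y=\operatorname{sign}\mathbf X,\qquad \mathcal AJ=\frac{J\mathbf X}{\sqrt N},\qquad H=\mathcal AJ+\theta\mathbf 1^\top ,
$$
where $N$ is a scale parameter and the thresholds $\theta_i$ are free. We write $\mathbf X_s$ for the rows in population $s$.

The patterns are *stored* if every stability $\mathbf Y_{i\mu}H_{i\mu}$ is positive. Standardizing the bits does not affect storability, since it rescales the weights symmetrically and shifts the thresholds. The optimal margin is
$$
M_N=\sup\Big\{\min_{i,\mu}\mathbf Y_{i\mu}H_{i\mu}\ :\ \sum_{i<j}J_{ij}^2\le N^2,\ \theta\text{ arbitrary}\Big\}.
$$
With $s(i)$ the population of neuron $i$, we also consider the training problem
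$$
F_N=\inf_{J,\theta}\frac1{N^2}\Big[\sum_{i,\mu}\ell_{s(i)}(\mathbf Y_{i\mu}H_{i\mu})+\sum_{i<j\text{ connected}}r_{s(i)s(j)}(J_{ij})\Big].
$$

## 4 Main Results

### 4.1 Overview of Main Results

The entries of $(J,H)$ fall into *blocks*: one field block for each population and one weight block for each edge of the architecture. Each weight is counted once. Block $a$ has $(\omega_a+o(1))N^2$ entries.

Given positive numbers $b=(b_a)$, define $\|U\|_b^2=N^{-2}\sum_ab_a\|U_a\|_F^2$. Let $\Pi_b$ be the corresponding orthogonal projection onto $\{(J,\mathcal AJ)\}$. The architecture enters our results through two quantities:

- $\delta_a(b)$ is the limit of the expected average diagonal entry of $\Pi_b$ in block $a$.
- $L_b(x)=\lim\mathbb E\min_J\|(J,\mathcal AJ-x\mathbf X)\|_b^2$, where $x\in\mathbb R^k$ and $x\mathbf X$ has blocks $x_s\mathbf X_s$.

These are the mean leverage and the optimal value of a ridge regression. Lemma 2 shows that the limits exist and that $0<\delta_a<1$. Set
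$$
R_b(m)=\sup_{x\in\mathbb R^k}\Big\{L_b(x)-\sum_s\omega_sb_s(x_s-m_s)^2\Big\}\in[0,\infty].
$$
When $b$ is specified only on the field blocks, $\delta_s(b)$ and $L_b$ denote the limits as a common value of $b_a$ on the weight blocks decreases to zero.

Throughout, $X_s$ is a scalar with the law of an entry of $\mathbf X_s$, $Y_s=\operatorname{sign}X_s$, and $Z$ is an independent standard Gaussian.

### 4.2 Assumptions

- **A1.** The architecture and $f_s\in(0,1)$ are fixed, $N_s/N\to n_s>0$, and $P/N\to\alpha>0$.
- **A2.** Each $\ell_s\ge0$ is convex, and $c\,t_-^p-C\le\ell_s(t)\le C(1+|t|^p)$ for some $p\in[1,2]$ and $c,C>0$.
- **A3.** Each $r_{st}\ge0$ is even and strongly convex, with at most quadratic growth.

These cover the logistic, hinge and square losses and the elastic net.

### 4.3 Convex Learning Rules

Let $\varphi_s(h)=\ell_s(Y_sh)$ on a field block and $\varphi_a=r_a$ on a weight block. Write $\mathcal M_{\tau\varphi}(y)=\min_h\{\varphi(h)+(h-y)^2/(2\tau)\}$, and define
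$$
\tau_a=\frac{\delta_a(b)}{b_a(1-\delta_a(b))},
$$
$$
\psi=\frac{R_b(m)}2+\sum_a\omega_a\Big[\mathbb E\mathcal M_{\tau_a\varphi_a}(\theta_a+p_aX_a+q_aZ)-\frac{(p_a-m_a)^2+(q_a-\beta_a)^2}{2\tau_a}-\frac{b_a\beta_a^2}2\Big].
$$
On weight blocks we fix $\theta_a=m_a=p_a=0$.

**Theorem 1.** *Under A1–A3,*
$$
F_N\xrightarrow{\ P\ }\inf_{\theta,\,m,\,\beta\ge0}\ \sup_{b>0,\,p,\,q}\psi .
$$

**Proof sketch.** We construct a limit of the problem in which each block is a space of random variables. Each variable splits into a constant, a multiple of the pattern bit, a Gaussian and a nonlinear remainder. The compression of $\Pi_b$ to the remainders is the scalar $\delta_a(b)$. This gives one quadratic inequality for primal points and another for dual points, and the resulting bounds coincide. See Appendices A and B.

### 4.4 Storage Capacity

Let $G_0(z)=\mathbb P(Z>z)$ and $G_j(z)=\mathbb E(Z-z)_+^j$ for $j=1,2$. For $f,\delta\in(0,1)$, the equations
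$$
fG_1(z_+)=(1-f)G_1(z_-),\qquad fG_0(z_+)+(1-f)G_0(z_-)=\delta \tag{1}
$$
have a unique solution, because the first makes $z_+\mapsto z_-$ an increasing bijection of $\mathbb R$. Define the positive continuous function
$$
\kappa_f(\delta)=\frac{1-\delta}{\delta}\cdot\frac{G_1(z_+)+G_1(z_-)}{G_1(-z_+)+G_1(-z_-)},
$$
and set
$$
\Theta(\alpha)=\inf_{m\in(0,\infty)^k}\ \sup_{b\in(0,\infty)^k}\frac{R_b(m)}{\sum_s\omega_sb_sm_s^2\,\kappa_{f_s}(\delta_s(b))},\qquad \alpha_c=\sup\{\alpha:\Theta(\alpha)<1\}.
$$

**Theorem 2.** *Assume A1.*

1. *If $\alpha<\alpha_c$, then $\lim_{\varepsilon\downarrow0}\liminf_N\mathbb P(M_N\ge\varepsilon)=1$. In particular, all patterns can be stored with probability tending to one.*
2. *If $\alpha>\alpha_c$, then $M_N\to0$ in probability.*
3. *If $\alpha>\alpha_c$ and the architecture is a single loop or a single edge, then with probability tending to one the patterns cannot be stored at any margin.*

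**Proof sketch.** The function $\kappa_f$ measures how much Gaussian crosstalk a field with the correct sign can carry. Combined with the two quadratic inequalities, it decides whether almost all constraints can be met. To satisfy the remaining constraints, we reserve a small fraction of the neurons and connect them in batches. Each batch halves the bound on the violation. See Appendix C.

## 5 Two Explicit Cases

### 5.1 Bidirectional Associative Memory

Let $c_1,c_2$ be independent, where $c_s$ has the Marchenko–Pastur law with mean one and ratio $n_s/\alpha$. With $0/0=0$, put
$$
K(t)=\mathbb E\frac{c_1c_2}{c_1+tc_2},\qquad \delta_1=\frac{n_2}\alpha\,\mathbb E\frac{tc_2}{c_1+tc_2},\qquad \delta_2=\frac{n_1}\alpha\,\mathbb E\frac{c_1}{c_1+tc_2}.
$$

**Corollary 1.** *For a BAM with any layer sizes and coding levels,*
$$
\Theta(\alpha)=\sup_{t>0}\frac{\alpha/K(t)-n_1-tn_2}{tn_2\,\kappa_{f_1}(\delta_1)+n_1\,\kappa_{f_2}(\delta_2)}, \tag{2}
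$$
*and $\alpha_c\ge\min(n_1,n_2)$. For two identical layers, $\alpha_c$ is determined by $t=1$.*

For unbiased patterns and $n_1=n_2=1$, numerical evaluation gives $\alpha_c\approx1.20$. The untied capacity is $2$.

### 5.2 Sparse Patterns

**Corollary 2.** *For a fully connected network with $n_1=1$ and coding level $f$,*
$$
\alpha_c(f)=\max_{z_+,z_-}\frac{1+2u^2}{2\,[\,fG_2(z_+)+(1-f)G_2(z_-)+u^2\,]},\qquad u=\sqrt{f(1-f)}\,(z_++z_-). \tag{3}
$$
*As $f\to0$, $\alpha_c(f)\sim1/(2f\log(1/f))$.*

Thus symmetry costs nothing to leading order in the sparse limit. At $f=1/2$, (3) evaluates to about $1.63$, inside the window observed in [7].

## 6 Conclusion

The capacity and the convex training objective of a tied network are determined by weighted least squares and scalar Gaussian integrals. Two questions remain. With several weight blocks, our converse excludes a nonvanishing margin but leaves open storage with a margin tending to zero. Our regularizers are also even, which excludes purely excitatory synapses.

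## Appendix A. The Limiting Problem

We write $\circ$ for the entrywise product and "w.h.p." for "with probability tending to one".

Let $A$ have dimensions proportional to $N$ and independent, centered, bounded entries of unit variance. We use four standard estimates (see [18] for the methods).

- **(E1)** $\|A\|\le C\sqrt N$.
- **(E2)** $N\|z\|_2\le C(\|Az\|_1+\sqrt N\|z\|_1)$ for all $z$.
- **(E3)** For fixed $\varepsilon$, every $\varepsilon N\times\varepsilon N$ submatrix has norm at most $C\sqrt{N\varepsilon\log(e/\varepsilon)}$.
- **(E4)** Every column $A^\nu$ satisfies $\sum_{\mu\ne\nu}(A^\mu\cdot A^\nu)^4\le CN^3$.

The first three fail with exponentially small probability. For (E2), a net gives $\|Az\|_1\ge cN\|z\|_2$ for $\varepsilon N$-sparse $z$, with $\varepsilon$ small. A general $z$ is within distance $\|z\|_1/\sqrt{\varepsilon N}$ of such a vector. Estimate (E4) holds w.h.p., by conditioning on $A^\nu$, a fourth-moment bound and a union bound. Also, w.h.p. every row of $\mathbf X$ has sum $o(N)$ and at least $cN$ entries of each sign.

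### A.1 Diagrams

Give the patterns type $0$, with $N_0=P$ and $n_0=\alpha$. A *diagram* $\Gamma$ is a finite simple graph with typed vertices and two distinct ordered roots. Each edge joins a pattern vertex to a neuron vertex. The non-root vertices are called *internal*, and none of them is isolated. Define
$$
D_\Gamma(x,y)=\prod_{w\text{ internal}}N_{\mathrm{type}(w)}^{-1/2}\ \sum_\pi\prod_{e\in\Gamma}\mathbf X_{\pi(e)},
$$
where $\pi$ ranges over injective, type-preserving labelings that send the roots to $x,y$.

Distinct monomials are orthonormal, and each occurs a bounded number of times. Hence $\mathbb ED_\Gamma(x,y)^2=O(1)$, and the mean is zero if $\Gamma$ has an edge. The same bound holds with fewer roots. In particular, if the second root is not isolated, the row averages of $D_\Gamma$ are $O(N^{-1/2})$ in $L^2$.

Write $A\simeq B$ if the entries of $A-B$ with distinct root labels tend to zero in $L^2$. For polynomials of bounded degree in our bits, all $L^p$ norms with $2\le p<\infty$ are equivalent, uniformly in $N$ [17, Ch. 10]. So $\simeq$ is preserved by entrywise products. By (E1) and exchangeability, it is also preserved by $\mathcal A$ and by its adjoint, which is $\Lambda\mapsto(\Lambda\mathbf X^\top+\mathbf X\Lambda^\top)/\sqrt N$ restricted to connected pairs.

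Define *strands* and *cores* recursively.

- A path rooted at its ends is a strand.
- Gluing strands at their roots, with the one-edge strand used at most once, gives a core. We require at least two strands for root types $(s,0)$, and an odd number at least three for root types $(s,t)$ with $s,t\ge1$.
- Attach paths, not both of length zero, to the roots of a core. Rooting the result at the two far ends, in either order, gives a strand.

By induction, every strand other than a single edge has nonadjacent roots and a connected interior adjacent to both. The roots of a core have degree at least two.

**Lemma 1.** *(a) Let $\sigma$ be a strand other than a single edge. Let $\Gamma$ be any gluing of strands with the same root types, containing $j$ copies of $\sigma$. Then*
$$
D_\sigma\circ D_\Gamma\simeq D_{\Gamma+\sigma}+j\,|\mathrm{Aut}\,\sigma|\,D_{\Gamma-\sigma},
$$
*where automorphisms preserve roots and types.*

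*(b) Let $\Gamma$ be a strand or core whose second root has type $p$. Let $\mathbf X_{pp'}$ be the block of $\mathbf X$ or $\mathbf X^\top$ with row type $p$ and column type $p'$. Then*
$$
N^{-1/2}D_\Gamma\mathbf X_{pp'}\simeq\sqrt{n_p}\,D_{\Gamma^+}+\frac{n_p}{\sqrt{n_{p'}}}\,D_{\Gamma^-}.
$$
*Here $\Gamma^+$ extends the second root by an edge to a new root of type $p'$. The last term is present only if the second root is a leaf with an internal neighbor of type $p'$. In that case $\Gamma^-$ deletes the leaf and makes its neighbor the root.*

*Proof.* (a) Group pairs of labelings by the internal vertices they identify, and suppose there are $h$ identified pairs. Expand each doubled edge using $X_s^2=1+\text{const}\cdot X_s$. If $h'$ internal vertices become isolated, the term is $O(N^{(h'-h)/2})$ times a diagram.

Only identified vertices can become isolated, so a term survives only when $h'=h$. The case $h=0$ gives $D_{\Gamma+\sigma}$. If $h>0$, every edge at an identified vertex must be doubled. Since interiors are connected, all of $\sigma$ is then matched isomorphically to a strand of $\Gamma$. There are $j|\mathrm{Aut}\,\sigma|$ such matchings.

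(b) If the column label is unused by $\Gamma$, we obtain the first term. If it is the label of an internal vertex, that vertex becomes a root. The resulting term is $O(N^{-1/2})$ unless the old root becomes isolated. This happens exactly in the stated case, and summing over the free label gives the second term. A column label equal to that of the first root is ignored by $\simeq$. ∎

### A.2 The limit space

For each block, take independent $g_\sigma\sim\mathcal N(0,|\mathrm{Aut}\,\sigma|)$, indexed by its strands other than the single edge. For a field block, add an independent copy of $X_s$, representing that edge.

Lemma 1(a) is the Hermite recursion. Hence the strands at a fixed entry converge jointly in moments to these variables, and gluings correspond to products of Hermite polynomials. By linearity, each polynomial $U$ in the limit variables has a matrix $D(U)$.

Block averages of polynomial functions of these matrices converge in $L^2$, by the bound on row averages. Polynomials are dense in the limit space. Approximation and uniform integrability therefore give convergence in $L^1$ of block averages for all continuous functions of at most quadratic growth.

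For a field block, let $\mathcal V_s$ consist of the square-integrable variables of mean zero. For a weight block, let $\mathcal V_a$ consist of those that are odd under $g\mapsto-g$. On a loop, also require invariance under reversal of strands, which corresponds to transposition. Give $\mathcal V=\bigoplus_a\mathcal V_a$ the inner product $\sum_a\omega_a\mathbb EU_aU'_a$.

Let $\mathcal G_a\subset\mathcal V_a$ be the first Gaussian chaos, and let $\mathcal N_a\subset\mathcal V_a$ be the part in the closed span of the cores. Every $U\in\mathcal V$ decomposes orthogonally as
$$
U_a=m_aX_a+\beta_aZ_a+v_a,\qquad \beta_a\ge0,\quad v_a\in\mathcal N_a,
$$
where $Z_a\in\mathcal G_a$ is standard Gaussian and $m_a=0$ on weight blocks. With $\gamma_a=\|v_a\|_{L^2}$, we call $(m,\beta,\gamma)$ the *profile* of $U$.

Lemma 1(b) defines $\mathcal A$ and $\mathcal A^*$ on polynomials. By (E1) and convergence of inner products, they extend to bounded, mutually adjoint operators. In the *full setting*, $\mathcal S$ is the graph of $\mathcal A$. In the *field setting*, we keep only the field blocks and $\mathcal S$ is the closure of the range of $\mathcal A$. In both, $\Pi_b$ now denotes the $b$-orthogonal projection onto $\mathcal S$.

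**Lemma 2.** *In both settings, the limits in Section 4.1 exist, $0<\delta_a(b)<1$, and*
$$
\|(I-\Pi_b)xX\|_b^2=L_b(x),\qquad \Pi_bv-\delta_a(b)v\in\bigoplus_{a'}\mathcal G_{a'}\quad(v\in\mathcal N_a).
$$

*Proof.* Let $Q$ be a polynomial in $\mathcal A$, $\mathcal A^*$ and the block projections. By Lemma 1(b), applying $Q$ to a core only lengthens and shortens attached paths, and never deletes an edge of the core. The coefficients depend on the paths and root types, but not on the core. Hence $Qv$ equals a scalar $\delta_a(Q)$ times $v$, plus Gaussian strands. On a loop this uses the reversal invariance of $v$.

To identify the scalar, replace the core by one edge carrying an independent sign matrix $W$, symmetric on a loop. This edge never cancels, so the proof of Lemma 1(b) applies unchanged. Thus $\delta_a(Q)=\lim\mathbb E\langle W,QW\rangle/\mathbb E\|W\|^2$, which is the limiting normalized trace on block $a$.

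In the full setting, with $b_J,b_H$ the two parts of $b$,
$$
\Pi_b=\begin{pmatrix}I\\ \mathcal A\end{pmatrix}(b_J+\mathcal A^*b_H\mathcal A)^{-1}\begin{pmatrix}b_J&\mathcal A^*b_H\end{pmatrix}.
$$
On the event (E1), this is a norm limit of such polynomials, uniformly in $N$. Both identities follow. As $b_J\downarrow0$, its field part converges strongly to the projection onto the closed range, which gives the field setting.

For nonzero $v\in\mathcal N_a$, we have $\delta_a=0$ exactly when $v\perp\mathcal S$, and $\delta_a=1$ exactly when $v\in\mathcal S$. The term $\Gamma^+$ shows that $\mathcal Av$ or $\mathcal A^*v$, as appropriate, is nonzero. This excludes every case except $\delta_s=1$ in the field setting.

For that case, take $b=\mathbf 1$ and $W$ supported on block $s$. At finite $N$, the matrix $\Lambda=\mathbf X(\mathbf X^\top W-W^\top\mathbf X)/N$ is orthogonal to every $J\mathbf X$, because $\mathbf X^\top J\mathbf X$ is symmetric. It satisfies $\mathbb E\operatorname{Tr}\Lambda^\top W\ge cN^2$ and $\mathbb E\|\Lambda\|_F^2\le CN^2$. So the expected squared distance of $W$ from the range is at least $c'N^2$, and $\delta_s<1$. ∎

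## Appendix B. Proof of Theorem 1

**Lemma 3.** *In either setting, the profile $(m,\beta,\gamma)$ of any $U\in\mathcal S$ satisfies, for every $b$,*
$$
R_b(m)\le\sum_a\omega_a\big(b_a\beta_a^2-\gamma_a^2/\tau_a\big). \tag{4}
$$
*The profile $(m',\beta',\gamma')$ of any $\Lambda\in\mathcal S^\perp$ satisfies, for every $b$ and $m$,*
$$
R_b(m)\ge\sum_a\omega_a\big(2m_am_a'-\beta_a'^2/b_a+\tau_a\gamma_a'^2\big). \tag{5}
$$

*Proof.* For every $E$, we have $\|U\|_b^2\ge2\langle U,E\rangle_b-\langle E,\Pi_bE\rangle_b$. Take $E_a=x_aX_a+v_a/\delta_a$. Lemma 2 gives
$$
\sum_a\omega_ab_a(m_a^2+\beta_a^2+\gamma_a^2)\ge L_b(x)+\sum_a\omega_ab_a(2x_am_a-x_a^2+\gamma_a^2/\delta_a).
$$
Taking the supremum over $x$ proves (4).

The vector $(\Lambda_a/b_a)_a$ lies in the range of $I-\Pi_b$. The same argument with $E_a=x_aX_a+v_a'/(b_a(1-\delta_a))$ gives
$$
L_b(x)\ge\sum_a\omega_a\big(2x_am_a'-(m_a'^2+\beta_a'^2)/b_a+\tau_a\gamma_a'^2\big).
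$$
Choosing $x_s=m_s+m_s'/b_s$ proves (5). ∎

**Convergence to the limiting problem.** Let $F$ be the minimum of $\sum_a\omega_a\mathbb E\varphi_a(U_a)$ over $U=(J,\theta+\mathcal AJ)$, with one constant $\theta_s$ per population. By A2 and A3, the objective is convex, locally Lipschitz and coercive, so a minimizer $U$ exists.

Optimality gives subgradients $\Lambda_a\in\partial\varphi_a(U_a)$ with $\Lambda\in\mathcal V$ and $\Lambda\perp\mathcal S$. On field blocks they have mean zero because the thresholds are free. On weight blocks, averaging over sign change and reversal puts them in $\mathcal V_a$, since $r_a$ is even.

Choose polynomials $U^0=(J^0,\theta+\mathcal AJ^0)$ and $\Lambda^0\in\mathcal V$ within $\varepsilon$ of $U$ and $\Lambda$. The weights $D(J^0)$ show that $F_N\le F+O(\varepsilon)$ w.h.p.

For the lower bound, a finite-size minimizer $U'$ has normalized norm $O(1)$ w.h.p. For the weights this follows from A3. For each threshold, comparison with $\theta_i=0$ and A2 give $|\theta_i|^p\le C(1+P^{-1}\sum_\mu|(\mathcal AJ)_{i\mu}|^p)$.

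Define entrywise
$$
\tilde U=\operatorname{prox}_\varphi D(U^0+\Lambda^0),\qquad \tilde\Lambda=D(U^0+\Lambda^0)-\tilde U\in\partial\varphi(\tilde U).
$$
Since $U=\operatorname{prox}_\varphi(U+\Lambda)$ and the proximal map is 1-Lipschitz, these are w.h.p. within $O(\varepsilon)$ of $D(U^0)$ and $D(\Lambda^0)$. Moreover, $D(\Lambda^0)$ has inner product $O(\varepsilon)$ with every feasible point of bounded norm. Indeed, $\Lambda^0_J+\mathcal A^*\Lambda^0_H$ has norm $O(\varepsilon)$, and the row averages of $D(\Lambda^0_H)$ tend to zero. The subgradient inequality at $\tilde U$, applied to $U'$, gives $F_N\ge F-O(\varepsilon)$. Hence $F_N\to F$ in probability.

**The bound $\inf\sup\psi\le F$.** Use the thresholds of $U$ and the profile of its centered part. By the definition of the envelope, the bracket in $\psi$ is at most $\mathbb E\varphi_a(U_a)+\gamma_a^2/(2\tau_a)-b_a\beta_a^2/2$. Then (4) gives $\psi\le F$ for all $b,p,q$.

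**The bound $\inf\sup\psi\ge F$.** Fix any $\theta,m,\beta,b$. Realize $Z$ in block $a$ as the Gaussian direction of $\Lambda_a$, and take $p_a=m_a+\tau_am_a'$ and $q_a=\beta_a+\tau_a\beta_a'$. The inequality
$$
\mathcal M_{\tau\varphi}(y)\ge y\lambda-\varphi^*(\lambda)-\tau\lambda^2/2
$$
bounds the bracket below by
$$
m_am_a'+\beta_a\beta_a'-\tau_a\gamma_a'^2/2-b_a\beta_a^2/2-\mathbb E\varphi_a^*(\Lambda_a).
$$
Since $\Lambda\perp U$, we have $-\sum_a\omega_a\mathbb E\varphi_a^*(\Lambda_a)=F$. Applying (5) to $-\Lambda$ yields
$$
\psi\ge F-\sum_a\omega_a\frac{(b_a\beta_a-\beta_a')^2}{2b_a}.
$$
The last sum has infimum zero over $b$. ∎

## Appendix C. Proof of Theorem 2

We work in the field setting. Call $H$ *consistent* if $Y_sH_s\ge0$ almost surely for every $s$. Let $(\mathrm N_\alpha)$ be the statement that, at load $\alpha$, no nonzero consistent $\Lambda$ is orthogonal to both $\mathcal S$ and the constants.

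### C.1 A scalar inequality

**Lemma 4.** *In a block with coding level $f$, let $H$ and $\Lambda$ be consistent, with $\mathbb E\Lambda=0$. For every $\delta\in(0,1)$, the profiles of $H-\mathbb EH$ and $\Lambda$ satisfy*
$$
\beta^2-\frac{1-\delta}\delta\gamma^2\le\kappa_f(\delta)\,m^2,\qquad \beta'^2-\frac\delta{1-\delta}\gamma'^2\le\frac{m'^2}{\kappa_f(\delta)}. \tag{6}
$$
*The first bound is attained with $m>0$. Moreover, $\kappa_f$ is nondecreasing and $\kappa_f\ge\kappa_{1/2}$.*

*Proof.* Let $z_Y$ be $z_+$ or $z_-$ from (1), according to the sign $Y$. Put $h=Y(YZ+z_Y)_+$ and $\lambda=Y(YZ+z_Y)_-$. Both are consistent, $h\lambda=0$, and $h-\lambda\in\operatorname{span}(1,X,Z)$. By (1) and Gaussian integration by parts,
$$
h=\mathbb Eh+e_+X+(1-\delta)Z+w,\qquad \lambda=e_-X-\delta Z+w,
$$
where $w\perp1,X,Z$ and $e_\pm=\sqrt{f(1-f)}\,[G_1(\mp z_+)+G_1(\mp z_-)]$. The identity $\mathbb Eh\lambda=0$ reads $e_+e_-+\|w\|^2=\delta(1-\delta)$.

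Take $Z$ to be the Gaussian direction of $H$. Then $\mathbb EH\lambda\ge0$ gives $\delta\beta\le e_-m+\|w\|\gamma$. By Cauchy–Schwarz,
$$
\delta^2\beta^2\le\delta(1-\delta)\Big(\frac{e_-}{e_+}m^2+\gamma^2\Big).
$$
This is the first bound, with equality for $H=h$. For the second, take $-Z$ to be the Gaussian direction of $\Lambda$ and use $\mathbb Eh\Lambda\ge0$ in the same way.

Thus $\kappa_f(\delta)$ is the best constant in the first bound, so it is nondecreasing. Finally, test this bound with $Y(YZ+z)_+$, where $G_0(z)=\delta$. Its $\beta$ and $\gamma$ do not depend on $f$, while its $m$ is proportional to $\mathbb E|X|\le1$. This gives $\kappa_f\ge\kappa_{1/2}$. ∎

### C.2 The condition $\Theta(\alpha)<1$ implies $(\mathrm N_\alpha)$

Write $\kappa_s(b)=\kappa_{f_s}(\delta_s(b))$. We first show that for every $q\in(0,\infty)^k$ there is a $b$ with $b_s\kappa_s(b)=q_s$ for all $s$.

For a unit vector $v\in\mathcal N_s$,
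$$
\delta_s(b)=b_s\sup_{0\ne H\in\mathcal S}\frac{\langle v,H\rangle^2}{\|H\|_b^2}.
$$
So $\delta_s$ is continuous. It is at least $\delta_s(\mathbf 1)$ when $b_s$ is the largest coordinate of $b$, and at most $\delta_s(\mathbf 1)$ when $b_s$ is the smallest. For large $T$, the function $b_s\kappa_s(b)-q_s$ therefore has opposite signs on the faces $b_s=1/T$ and $b_s=T$ of $[1/T,T]^k$. The Poincaré–Miranda theorem gives a common zero.

Choose $m$ for which the supremum defining $\Theta$ is some $\Theta_0<1$. Suppose $\Lambda$ violates $(\mathrm N_\alpha)$. Then $m'\ge0$ and $m'\ne0$. Take $q_s=(m_s'+\varepsilon)/m_s$ and the corresponding $b$. By (5) and (6),
$$
\Theta_0\sum_s\omega_sq_sm_s^2\ \ge\ R_b(m)\ \ge\ \sum_s\omega_s\big(2m_sm_s'-m_s'^2/q_s\big).
$$
Letting $\varepsilon\downarrow0$ gives $\Theta_0\ge1$, a contradiction.

### C.3 From $(\mathrm N_\alpha)$ to exact storage

We show that $(\mathrm N_\alpha)$ implies the conclusion of part 1 at every smaller load. Together with C.2, this proves part 1. In this subsection we absorb $N^{-1/2}$ into the weights.

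Start with a *base* network at load $\alpha$, and add $(\eta+o(1))N_s$ new neurons to each population. Fix $\zeta>0$. For all small $\eta$, we construct weights for which every stability is at least $1/4$ and $\|J\|_F^2=O(N)$, with probability $1-O(\zeta)-o(1)$. This suffices, because deleting patterns cannot reduce the margin.

The consistent cone is self-dual. By $(\mathrm N_\alpha)$ and Hilbert-space separation, the set $\mathcal S+\text{constants}-\text{consistent cone}$ is dense. Approximate $Y$ by its elements. For each $\rho>0$ we obtain constant thresholds and permutation-equivariant polynomial weights of bounded degree, with $\mathbb EJ_{ij}^2=O(1/N)$, such that for large $N$
$$
\mathbb E(1-\mathbf Y_{i\mu}H_{i\mu})_+^2\le\rho^2. \tag{7}
$$
The same holds for the base with one new neuron added.

**Lemma 5.** *Consider a base or new neuron with standardized states $y\in\mathbb R^P$. Let $A$ contain the rows of its base neighbors. With probability $1-O(N^{-2})$, for every $v\in\mathbb R^P$ there are $u,\vartheta$ with*
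$$
\|u\|_\infty\le C\|v\|_2/N,\qquad \operatorname{sign}(y)\circ(A^\top u+\vartheta\mathbf 1)\ge v .
$$

*Proof.* Let $\Phi$ be the minimum of $\sum_\mu(1-\operatorname{sign}(y_\mu)(w\cdot A^\mu+\theta))_+^2$ over $\|w\|_\infty\le K/\sqrt N$, where $\theta$ is the threshold from (7). Clipping the weights from (7) changes them by $O(K^{-2})$ in mean squared norm. So for any $\varepsilon>0$, choosing $\rho$ and then $K$ gives $\mathbb E\Phi\le\varepsilon^2N/2$.

Adding one pattern increases $\Phi$ by at most its loss at the previous minimizer. That minimizer is independent of the pattern, so this loss has bounded fourth moment. The Doob martingale of $\Phi$ over the patterns therefore has differences bounded in $L^4$. Burkholder's inequality gives $\mathbb P(\Phi>\varepsilon^2N)=O(N^{-2})$.

Suppose $\Phi\le\varepsilon^2N$. If $z$ has the signs of $y$ and sum zero, then
$$
\|z\|_1\le KN^{-1/2}\|Az\|_1+\varepsilon\sqrt N\|z\|_2 .
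$$
For small $\varepsilon$, (E2) now gives $N\|z\|_2\le C\|Az\|_1$. The claim follows by linear programming duality. ∎

**Lemma 6.** *For each $\varepsilon>0$ there is a $K$ such that the following holds w.h.p. For every nonnegative $\lambda\in\mathbb R^{N_s\times P}$, there is a $\Lambda$ with $\mathbf Y_s\circ\Lambda\ge\lambda$ whose rows satisfy $\|\Lambda_i\|_2\le K(\|\lambda_i\|_2+\|\lambda\|_F/\sqrt N)$, and*
$$
\mathbf X_s^\top\Lambda=\Delta+T+S .
$$
*Here $\Delta$ is nonnegative and diagonal, each row of $T$ has norm at most $K\|\lambda\|_F$, and $\|S\|_F\le\varepsilon\sqrt N\|\lambda\|_F$.*

*Proof.* For column $\nu$, let $r=\|\lambda^\nu\|_2$ and let $q$ be a large constant. Put $z=(\lambda^\nu-qr/\sqrt N)_+\circ\mathbf X_s^\nu$ and
$$
\Lambda^\nu=\big(qrN^{-1/2}\mathbf X_s^\nu+z\big)/\min|X_s| .
$$
The domination and the row bounds are immediate.

The vector $z$ has at most $N/q^2$ nonzero entries. By (E1), at most $CN/q^2$ entries of $\mathbf X_s^\top z$ exceed $qr$ in magnitude. By (E3), their norm is an arbitrarily small multiple of $r\sqrt N$ when $q$ is large.

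In $qrN^{-1/2}\mathbf X_s^\top\mathbf X_s^\nu$, entry $\nu$ is nonnegative and goes into $\Delta$. By (E4), the other entries exceeding $qq'r$ in magnitude have norm at most $Cqr\sqrt N/q'$. Take $q'$ large. Put both groups of large entries into $S$ and the rest into $T$. ∎

**Default weights.** For a new neuron in population $p$ with states $y$, let $w^0(y)$ be its weights from (7), at accuracy $\rho_1$. Put $W=\mathbb E_y[w^0y^\top]$. Bessel's inequality and exchangeability give $\mathbb EW_{i\mu}^2=O(N^{-2})$. By equivalence of moments and Markov's inequality, with probability $1-O(\zeta)$ the base satisfies, for every $p$,
$$
\sum_i\mathbb E_y(w_i^0)^6\le C_1N^{-2},\qquad \sum_{i,\mu}W_{i\mu}^6\le C_1N^{-4}, \tag{8}
$$
and the new neuron's total squared violation has $\mathbb E_y$-mean at most $C\rho_1^2N/\zeta$. We condition on such a base, also satisfying (E1) and Lemmas 5 and 6.

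**One repair stage.** Suppose the base stabilities $h$ satisfy $\|(\chi-h)_+\|_F\le tB$ for a level $\chi$ and an integer $B\le N$. We add $B_p\in[B,C_*B]$ neurons to each population $p$, where $C_*$ depends only on the $n_s$. They connect only to base neurons.

First apply Lemma 5 to each base neuron, with $v$ its row of $(\chi-h)_+$. Collect the corrections as the rows of a matrix $V$, adjust the thresholds, and add $V+V^\top$ to the weights. The term $V$ removes the violations. Each row of $V^\top$ has norm at most $CtB/N$. So the stabilities are now at least $\chi-\lambda$, where $\lambda=|V^\top\mathbf X|$ has rows of norm at most $CtB/\sqrt N$. Lemma 6 converts $\lambda$ into matrices $\Lambda_s$.

Fix a neighbor $\pi(s)$ of each population $s$. A new neuron in population $p$ receives the weights
$$
w(y)=2w^0(y)+g(y)+u(y).
$$
Here $g(y)$ equals $\Lambda_sy/B_p$ on each population with $\pi(s)=p$, and is zero elsewhere. Let $v$ be the neuron's violation at level $1$ under the weights $2w^0+g$ and the doubled default threshold. The term $u$ is the correction for $v$ from Lemma 5, and is zero if that lemma fails. Over all new neurons, such a failure has probability $O(1/N)$. Otherwise, each new neuron has all stabilities at least $1$, and later stages do not change them.

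The term $\Delta y$ has the correct sign. Summing $T$ and $S$ over the relevant populations, we therefore have
$$
v\le2\,(\text{violation of }w^0)+(|Ty|/B_p-1)_++|Sy|/B_p .
$$
Using $(x-1)_+^2\le x^4$,
$$
\mathbb E_y\|v\|_2^2\le CN\big(\rho_1^2/\zeta+K^4t^4+\varepsilon^2t^2\big).
$$
By Bessel's inequality, $\|\mathbb E_y[uy^\top]\|_F^2\le\mathbb E_y\|u\|_2^2\le C\,\mathbb E_y\|v\|_2^2/N$. Choose $\varepsilon$, then $t\le1/2$, then $\rho_1$, so that
$$
\sum_pB_p\|\mathbb E_y[uy^\top]\|_F\le tB/4 .
$$
These choices do not depend on $\eta$.

The batch changes the base fields by
$$
\sum_jw(y^j)y^{j\top}=\Lambda+\sum_pB_p\,\mathbb E_y[uy^\top]+\Xi ,
$$
where $\Xi$ consists of the terms $2B_pW$ and a sum of independent centered terms. The first term cancels $\lambda$.

We have $\sum_i\mathbb E_yw_i^6\le C_2N^{-2}$. For $w^0$ this is (8), and for $g$ it follows from the row bounds on $\Lambda$. These two bounds and (E1) give $\mathbb E_y\|v\|_2^6=O(N^3)$, which handles $u$. The Marcinkiewicz–Zygmund inequality and (8) then yield
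$$
\sum_{i,\mu}\mathbb E\,\Xi_{i\mu}^6\le C_3B^3/N .
$$
With $d=(B/N)^{1/8}$, it follows that $\mathbb E\|(|\Xi|-d)_+\|_F^2\le C_3B^2(B/N)^{1/2}$. Hence, except with conditional probability $C_4(B/N)^{1/2}$, the new base stabilities $h'$ satisfy
$$
\|(\chi-d-h')_+\|_F\le tB/2 .
$$

**Iteration.** Let $2^{j+1}$ be the largest power of two not exceeding the number of new neurons in any one population. Run the stages $B=2^j,2^{j-1},\dots,1$ from level $\chi=1$, placing all surplus neurons in the first stage.

The levels decrease by $O(\eta^{1/8})$ in total, and the failure probabilities sum to $O(\eta^{1/2})$. For small $\eta$, these are at most $1/2$ and $\zeta$. Finally, choose the accuracy $\rho$ of the initial base weights so that $\|(1-h)_+\|_F\le t2^j$ with probability at least $1-\zeta$.

After the last stage, every base stability is at least $1/2-t/2\ge1/4$. The matrices $V$ have total Frobenius norm $O(\sqrt N)$, and each new neuron has $\mathbb E\|w\|_2^2=O(1)$. Markov's inequality gives the required norm bound.

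### C.4 Proof of part 2

Suppose $\mathbb P(M_N>\varepsilon)$ does not tend to zero. Apply Appendix B with $r(x)=x^2$ and $\ell(t)=K(1-t)_+^2$. The limiting minimum is at most $\varepsilon^{-2}$ for every $K$. The minimizers are bounded, so letting $K\to\infty$ and taking a weak limit gives $H\in\mathcal S+\text{constants}$ with $YH\ge1$.

Its coefficients $m_s$ are positive, and $H-cX$ is consistent for some $c>0$. Apply (4) to the centered part of $H$, and (6) to $H-cX$. For every $b$,
$$
R_b(m)\le\sum_s\omega_sb_s\kappa_s(b)(m_s-c)^2 .
$$
Thus $\Theta(\alpha)<1$, so $\alpha\le\alpha_c$. Combined with C.3, this also shows that $(\mathrm N_\alpha)$ implies $\alpha\le\alpha_c$.

### C.5 Proof of part 3

Appendix D shows, without using part 3, that $\alpha_c\ge\min_sn_s$ for these architectures. Fix $\alpha>\alpha'>\alpha_c$.

**There is no nonzero consistent $H\in\mathcal S+\text{constants}$ at load $\alpha$.** Suppose there is one. It is nonzero in every population, since for a BAM the tied weights force $n_1m_1=n_2m_2$.

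Let $\mathcal T$ multiply each diagram with $j$ internal pattern vertices by $(\alpha'/\alpha)^{j/2}$. Lemma 1(b) gives $\mathcal T\mathcal A_\alpha=\mathcal A_{\alpha'}\mathcal T$. Every Gaussian strand has $j\ge1$. Hence, conditionally on $X_s$, the operator $\mathcal T$ is a Markov operator composed with an Ornstein–Uhlenbeck operator at positive time. The latter maps nonzero nonnegative functions to almost surely positive functions [19].

So $\mathcal TH$ is consistent, and in each population it is almost surely nonzero for at least one value of $X_s$. A consistent $\Lambda$ orthogonal to $\mathcal TH$ vanishes for that value. If it also has mean zero, it vanishes entirely. This proves $(\mathrm N_{\alpha'})$, contradicting C.4.

**Upper bound on $\|H\|_1$.** By separation, for every $\varepsilon$ there is a centered polynomial $\Lambda$ with $\|\mathcal A^*\Lambda\|\le\varepsilon$ and $\|(1-Y\Lambda)_+\|\le\varepsilon$.

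Consider any finite-size solution $H=J\mathbf X+\theta\mathbf 1^\top$. Each row has $cN$ entries of each sign, so $|\theta_i|\le C\|J_i\|_2$ and $J\ne0$. Pairing $H$ with $D(\Lambda)$ shows that w.h.p., for all solutions, the entrywise norm satisfies
$$
\|H\|_1\le C\varepsilon N^{3/2}\|J\|_F . \tag{9}
$$

**Lower bound on $\|H\|_1$.** Rescale row $i$ of a solution so that its weights $w$ have unit norm, and call its fields $h$. By (E4) for $\mathbf X^\top$ and Hölder's inequality,
$$
c\|h\|_1\le\mathbf X_i\cdot h\le CN^{3/4}\|w\|_1^{1/2}+o(N).
$$
Taking differences of disjoint pairs of patterns removes the threshold, and (E2) then gives $\|h\|_1\ge cN-C\sqrt N\|w\|_1$. Together, these imply $\|w\|_1\ge c\sqrt N$.

Such a $w$ has order $N$ coordinates of size comparable to $N^{-1/2}$. For fixed $w$ and any threshold, the Berry–Esseen theorem gives $\mathbb P(|h_\mu|\le x)\le C(x+N^{-1/2})$. Bounding $\mathbb Ee^{-|h_\mu|/x}$ and using independence yields $\mathbb P(\|h\|_1\le xP)\le(Cx)^P$ for fixed $x$.

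Let population 1 be a largest one. Its neurons have $N'\le(1-c)P$ inputs. A $cx$-net of the admissible weights and thresholds has at most $(C/x)^{N'+1}$ points. For small $x$, a union bound and (E1) give $\|H_i\|_1\ge cN\|J_i\|_2$ w.h.p. for every solution and every $i$ in population 1.

Regard $J$ as its single weight block, with rows in population 1 and column norms $r_j$. Each column is the weight vector of a neuron, so
$$
c\sqrt N\|J\|_F^2\le\sum_jr_j\sum_i|J_{ij}|\le\|J\|_F\sum_i\|J_i\|_2 .
$$
Therefore $\|H\|_1\ge cN^{3/2}\|J\|_F$. This contradicts (9) for small $\varepsilon$. ∎

## Appendix D. The Explicit Cases

### D.1 Proof of Corollary 1

By homogeneity, take $b=(t,1)$. Let $C_s=\mathbf X_s\mathbf X_s^\top/P$. The least-squares normal operator is $J\mapsto(P/N)(tJC_2+C_1J)$. Diagonalizing $C_1$ and $C_2$ gives the stated $\delta_1,\delta_2$.

The linear term of the least-squares problem is proportional to $(tx_1+x_2)B$, where $B=\mathbf X_1\mathbf X_2^\top$. For polynomials $p,q$,
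$$
\frac{\mathbb E\operatorname{Tr}\big(B^\top p(C_1)B\,q(C_2)\big)}{PN_1N_2}\to\mathbb E[c_1p(c_1)]\ \mathbb E[c_2q(c_2)].
$$
Indeed, the layers are independent, and by exchangeability $\mathbb E[\mathbf X_1^\top p(C_1)\mathbf X_1]/P$ is a multiple of the identity plus a bounded rank-one matrix. Polynomial approximation at positive ridge, followed by removal of the ridge, gives
$$
L_b(x)=\alpha(tn_1x_1^2+n_2x_2^2)-n_1n_2K(t)(tx_1+x_2)^2 .
$$
So $R_b(m)$ is finite only if $n_1m_1=n_2m_2$. At $m_s=1/n_s$, it equals $\alpha^2/(n_1n_2K)-\alpha(t/n_1+1/n_2)$. This proves (2).

For identical layers, symmetrize $\Lambda$ in C.2 by exchanging the layers. That argument then uses only $b_1=b_2$. A ratio below one at $t=1$ thus implies $(\mathrm N_\alpha)$, and hence $\alpha\le\alpha_c$.

For the lower bound, normalize $\alpha=n_2=1\le n_1$ and put $t=n_1\tau$. Let $c$ be Marchenko–Pastur with mean one and ratio $1/n_1$. Then
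$$
\tilde K:=n_1K=\mathbb E\frac{cc_2}{c+\tau c_2},\qquad \delta_2=\mathbb E\frac c{c+\tau c_2},\qquad \delta_1\ge1-\delta_2 .
$$
At ratio $y\le1$, the transform $g=\mathbb E(x+c)^{-1}$ solves $yxg^2+(x+1-y)g=1$, and therefore increases with $y$. Comparison with $y=1$ gives $\mathbb E[x/(x+c)]\le1/2$ for $x\le1/2$. Through the integral representation of the square root, it also gives $\mathbb E\sqrt c\ge8/(3\pi)$.

By Cauchy–Schwarz, $(1+\tau)\tilde K\ge(8/(3\pi))^4$. By Jensen's inequality, $\delta_2\le1/2$ for $\tau\ge2$ and $\delta_2\ge1/2$ for $\tau\le1/2$.

Put $z=\kappa_{1/2}(\delta_2)$, so that $\kappa_{1/2}(1-\delta_2)=1/z$. For $\tau\notin[1/2,2]$, we have $(z-1)(z-\tau)\ge0$, and hence $\tau/z+z\ge1+\tau$. For $\tau\in[1/2,2]$, we have $\tau/z+z\ge2\sqrt\tau\ge\frac{2\sqrt2}3(1+\tau)$. Lemma 4 now gives, for every $\tau$,
$$
\tilde K\big[1+\tau+\tau\kappa_{f_1}(\delta_1)+\kappa_{f_2}(\delta_2)\big]\ge\Big(\frac8{3\pi}\Big)^4\Big(1+\frac{2\sqrt2}3\Big)>1.008 .
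$$
Thus the ratio in (2) is at most $1/1.008$, and $\alpha_c\ge n_2$. ∎

### D.2 Proof of Corollary 2

For $\alpha>1$, the matrix $C=\mathbf X\mathbf X^\top/N$ has smallest eigenvalue bounded away from zero w.h.p. Counting dimensions gives $\delta=1/(2\alpha)$.

The matrix $C^{-1}\mathbf X$ is orthogonal to every $J\mathbf X$ with zero-diagonal $J$. The diagonal entries of $C^{-1}$ concentrate at $1/(\alpha-1)$, since $N/(C^{-1})_{ii}$ is the squared distance of row $i$ from the span of the other rows. So the best approximation of $\mathbf X$ is asymptotically $(I-(\alpha-1)C^{-1})\mathbf X$. This gives
$$
L_b(x)=\omega b(1-1/\alpha)x^2,\qquad R_b(m)=\omega b(\alpha-1)m^2,\qquad \Theta(\alpha)=\frac{\alpha-1}{\kappa_f(1/(2\alpha))}.
$$
By Lemma 4, $\Theta$ increases from $0$ to $\infty$ on $(1,\infty)$. Hence $\alpha_c>1$ is the unique solution of $\Theta=1$.

Take $z_\pm$ from (1) at $\delta=1/(2\alpha_c)$. Since $e_+=e_-+u$, the equation $\Theta=1$ becomes $\alpha_ce_-=(\alpha_c-1)u$. Using $G_2'=-2G_1$ and $G_2(z)=G_0(z)-zG_1(z)$, we find that the convex function
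$$
2\alpha_c\big[fG_2(z_+)+(1-f)G_2(z_-)\big]+2(\alpha_c-1)u^2-1
$$
and its gradient both vanish at this point. It is therefore nonnegative everywhere, which proves (3).

Let $E$ be the minimum of the bracket in (3). Then $1/(2E)\le\alpha_c\le1+1/(2E)$. Put $l=\log(1/f)$. The choice $z_-=\sqrt{2l}$ and $z_+=-z_-/2$ gives $E\le(1+o(1))fl$.

Conversely, if $z_-\le(1-\varepsilon)\sqrt{2l}$, then $G_2(z_-)/(fl)\to\infty$. Otherwise, the bracket is at least
$$
f(1-f)\big[(z_+)_-^2+(z_++z_-)^2\big]\ge f(1-f)z_-^2/2\ge(1-\varepsilon)^2f(1-f)\,l .
$$
Hence $E\sim fl$, and $\alpha_c\sim1/(2fl)$. ∎
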